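# Near-Optimal Network Tomography under Unpredictable Link Failures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to identify additive link metrics from controllable, cycle-free measurements in an undirected network where any $f$ links may fail without warning. Although this allows exponentially many topologies, we prove that the constraints justifying the monitors of a minimal placement overlap at most eight deep, for every $f$. For one predicted topology, removing redundant monitors in order of decreasing cost is therefore a polynomial-time 8-approximation. For $T$ predicted topologies, each subject to failures, we give a randomized algorithm with expected ratio $\ln T+O(\log\log T)$, independent of $f$ and of the network size. The leading term is optimal under standard complexity assumptions, and with nonuniform monitor costs the problem is APX-hard even for one topology. The measurement paths can be fixed in advance too. For a robust placement in a topology with $n$ nodes and $m$ links, $O(f^2m+f^5n)$ paths identify all surviving links after any $f\ge1$ failures, and some dense networks need $\Omega(f^2m)$.**

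## I. Introduction

Network tomography recovers the performance of individual links from measurements taken between selected nodes, called *monitors*. For additive metrics such as delay, each measurement path gives one linear equation. A network is *identifiable* when the equations determine every link metric. For a fixed topology, Ma et al. [3] characterized identifiability and showed how to place the fewest monitors.

Topologies change, however, and reconfiguring a monitoring system is disruptive. He et al. [1], [2] therefore asked for a single placement that works across topologies. Their solution takes a list of $T$ predicted topologies on $n$ nodes and solves a hitting set problem within a factor $O(\log(nT))$. A topology outside the list is handled after it appears, by adding temporary monitors.

This leaves open how to plan for changes that cannot be listed. One could add all failures of up to $f$ links to the list, but the running time would be exponential in $f$ and the approximation bound would grow linearly in $f$. Moreover, fixed monitors avoid only part of the reconfiguration, since measurement paths must still be chosen for each topology.

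We show that unpredictable failures do not affect the leading term of the best achievable approximation ratio. We also show that, for fixed $f$, linearly many fixed paths suffice.

### A. Related Work

Earlier work falls into two groups: (1) tomography in changing networks, and (2) source location and the structure of small cuts.

In group (1), besides [1], [2], Ren and Dong [4] study identifiability and monitor assignment under a bounded number of link failures. Li et al. [5] combine predictable and unpredictable failures in a hitting set formulation. Our failure model follows these works. To our knowledge, no approximation ratio independent of both $n$ and $f$ was known for its minimum-cost version.

In group (2), source location is polynomially solvable under a uniform edge-connectivity requirement [6] or a uniform vertex-connectivity requirement [7]. Our problem involves *mixed* cuts [8], which have separate budgets for nodes and links. The usual uncrossing argument makes minimal isolating cuts disjoint (see [9]). It fails here, because the two uncrossed cuts may exceed different budgets. An overlap bound for near-minimum isolating edge cuts appears in [10]; it is exponential in the allowed excess.

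We borrow shared rounding thresholds from [11], double sampling from [12], and branching on augmenting paths from [13].

### B. Summary of Contributions

Throughout, measurements follow controllable simple paths in an undirected network.

1) We prove an overlap theorem for mixed cuts, with a bound independent of the number of failed links (Theorem III.3).

2) For one predicted topology, we obtain an 8-approximation with arbitrary monitor costs. With unit costs, this guarantee can be maintained using at most 18 monitor changes per link change.

3) For $T$ predicted topologies, we obtain expected ratio $\ln T+O(\log\log T)$. This also covers the tradeoff between running monitors and switching them on. The results in 1)–3) extend, with larger constants, to any fixed number of additional node failures.

4) For one topology and $f$ link failures, we construct a fixed set of measurement paths. Its size is worst-case optimal up to a constant factor when $m\ge f^3n$.

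5) We show that the term $\ln T$ is necessary. For one topology, the problem with nonuniform costs is APX-hard at $f=54$.

Section II defines the problem and Section III proves the overlap theorem. Sections IV and V treat monitors and paths, respectively. Section VI proves hardness, and Section VII concludes.

## II. Problem Formulation

### A. Network Models

A predicted topology is a simple undirected graph $\mathcal G=(V,L)$ with $n$ nodes and $m$ links. Each link has a positive *strength*. A *failure scenario* removes links of total strength at most $f$, together with at most $g$ nodes, which may include monitors.

The basic model has unit strengths and $g=0$, so that any $f$ links may fail. The number $f$ is part of the input, whereas $g$ is fixed. We write $k=g+2$.

### B. Objective of Network Tomography

A *probe* is a simple path between two distinct monitors. If it survives the failures, it returns the sum of its link metrics. As in [1], isolated nodes must be monitors. Applied to each connected component, the identifiability theorem of [3] (see also [1, Section III]) takes the following form.

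**Theorem II.1.** [3] A set $M$ of monitors identifies a network if and only if, after deleting any set of at most two nodes, every connected component contains a monitor.

We call $M$ *robust* for $\mathcal G$ if its surviving members identify the surviving network in every failure scenario. Adding links preserves the condition above, so unexpected new links need no additional monitors.

### C. Objective of Monitor Placement

Given costs $c(v)\ge0$ and topologies $\mathcal G_1,\dots,\mathcal G_T$ on $V$, the *placement problem* asks for a cheapest set that is robust for all of them.

The *scheduling problem* also has running costs $h(v)\ge0$. It asks for sets $M_t$, robust for $\mathcal G_t$, that minimize
$$\sum_{t=1}^T\big(c(M_t\setminus M_{t-1})+h(M_t)\big),\qquad M_0=\emptyset .$$
When $h=0$, replacing every $M_t$ by $\bigcup_t M_t$ does not increase the cost. Placement is thus a special case of scheduling.

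## III. Structure of Monitor Constraints

### A. Robustness Condition

A *cut* is a function $x:V\to\{0,\frac12,1\}$. The nodes of value $1$ form its *inside*, and those of value $\frac12$ form its *wall*. It *severs* the links whose ends have values $0$ and $1$. Let $\lambda(x)$ be their total strength. A cut is *wide* if its wall has more than $k$ nodes.

**Definition 1.** A nonempty node set is *blind* if it is the inside of a cut $x$ that is not wide and has $\lambda(x)\le f$. A *core* is an inclusion-minimal blind set.

**Lemma III.1.** A set $M$ is robust if and only if it meets every core. Robustness can be tested, and all cores can be listed, in polynomial time.

*Proof.* Suppose a failure scenario, followed by at most two node deletions, leaves a component without monitors. That component is blind, with the failed and deleted nodes as its wall. Conversely, suppose $M$ misses a blind set. Fail its severed links and up to $g$ wall nodes, and delete the at most two remaining wall nodes. The condition of Theorem II.1 is then violated.

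Fix a wall $S$ with $|S|\le k$. A set $W\subseteq V\setminus S$ contains a blind set with wall $S$ exactly when some $v\in W$ can be separated from $V\setminus(W\cup S)$ in $\mathcal G-S$ by links of strength at most $f$. Minimum-cut computations decide this, which gives the robustness test.

Deleting nodes from $W$ while the answer remains positive finds a minimal blind set for the wall $S$. For fixed $S$ these minimal sets are disjoint, since the edge-cut function $\delta$ of $\mathcal G-S$ satisfies $\delta(X\setminus Y)+\delta(Y\setminus X)\le\delta(X)+\delta(Y)$. We can therefore extract them one by one. Doing so for all $O(n^k)$ walls and discarding nonminimal sets lists the cores. ∎

For each core $Y$, fix a witnessing cut with wall $S_Y$. If $|Y|\ge2$, then $|S_Y|=k$, since otherwise a node of $Y$ could be moved into the wall. Minimality also gives:

$(\ast)$ *A cut whose inside is a nonempty proper subset of a core is wide or has $\lambda>f$.*

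### B. Uncrossing Many Cores at Once

**Definition 2.** A family of cores $Y_1,\dots,Y_r$, with cuts $x_1,\dots,x_r$, is *private* if each $Y_i$ has a node $y_i$ lying in no other member. It is *separated* if these nodes can be chosen with $x_j(y_i)=0$ for all $j\ne i$.

The idea is to turn $r$ cuts into $2r-2$ cuts without increasing the total severed strength. Define, pointwise,
$$p_i=\min\Big(x_i,\ \min_{j\ne i}(1-x_j)\Big)\qquad(1\le i\le r),$$
$$d_j=\min\big(x_j,\ \text{the second largest of }x_1,\dots,x_{j-1}\big)\qquad(3\le j\le r).$$
For edge cuts and $r=3$, the inequality proved below is the classical three-set cut inequality.

**Lemma III.2.** Let $Y_1,\dots,Y_r$, $r\ge2$, be a separated family with a common node.

(i) At least $r-1$ of the cuts $p_1,\dots,p_r,d_3,\dots,d_r$ are wide.

(ii) A node lying in exactly $s\le2$ of the original walls lies in exactly $s$ of the new walls.

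*Proof.* Replacing two cuts by their pointwise minimum and maximum does not increase the number of cuts that sever a given link. Insert $x_1,x_2,\dots$ one at a time, using such replacements to maintain the pointwise largest and second largest. The cut left over at step $j$ is $d_j$. This has two consequences:

- A link is severed by no more of the $d_j$ than of the $x_i$.
- At each node, the values of $d_3,\dots,d_r$ are the values of $x_1,\dots,x_r$ with the two largest removed.

We claim that the first statement remains true when the $p_i$ are counted together with the $d_j$. Only links $uv$ with $p_i(u)=1$ for some $i$ need checking. For such a link, all $d_j$ and all other $p_j$ vanish at $u$. Let $q$ be the number of the cores that contain $v$.

If $q\ge2$, the link is severed by $p_i$ and by $q-2$ of the $d_j$, and by no other new cut. At least $q-1$ of the $x_j$ sever it.

If $q\le1$, no $d_j$ severs it. If some $p_j$ with $j\ne i$ does, then $p_j(v)=1$, and $x_i,x_j$ pay for $p_i,p_j$. Otherwise only $p_i$ can sever it, and then some original cut does too.

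Hence the new cuts have total severed strength at most $rf$, and at most $r-1$ of them have $\lambda>f$. Let $z$ be the common node. The inside of $p_i$ is a subset of $Y_i$ containing $y_i$ but not $z$. The inside of $d_j$ is a subset of $Y_j$ containing $z$ but not $y_j$. Now $(\ast)$ gives (i).

For (ii), the case $s=0$ is clear, so let $s\in\{1,2\}$. A node in at least two of the cores lies in $s$ walls of the $d_j$ and in none of the $p_i$. A node in exactly one core lies in $s-1$ walls of the $d_j$ and in one of the $p_i$. A node in no core lies in $s$ walls of the $p_i$ and in none of the $d_j$. ∎

Suppose in addition that $r\ge3$, that $\ell$ nodes lie in all $r$ walls, and that every other node lies in at most two. Counting the other nodes in the wide walls gives $(r-1)(k+1-\ell)\le r(k-\ell)$. Equivalently,
$$r\le k+1-\ell. \tag{1}$$

### C. Bounded Overlap

**Theorem III.3.** A private family of cores with a common node has at most $\rho$ members, where $\rho=8$ if $g=0$, and $\rho=(2k+1)\,k!\,(k+1)^k$ otherwise. The bound holds for all $f$ and all link strengths.

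*Proof.* Consider such a family with $r\ge2$ members and walls $S_i$, and fix its private nodes $y_i$. Say that $Y_i$ and $Y_j$ *conflict* if $y_i\in S_j$ or $y_j\in S_i$. Independent sets of the conflict graph are separated families.

*General $g$.* The conflict graph has at most $kr$ edges, so it has an independent set of size at least $r/(2k+1)$. The walls in this set are distinct, by Lemma III.2(i) applied to pairs. The sunflower lemma [14] says that among more than $k!(k+1)^k$ distinct $k$-sets there are $k+2$ whose pairwise intersections all coincide. Such walls would contradict (1). This proves the general bound.

*The case $g=0$.* Here $k=2$. We first establish two facts about separated subfamilies.

(a) *A separated subfamily has at most three members.* No node lies in three of its walls, since that triple would violate (1). Thus (1) applies with $\ell=0$.

(b) *In a separated triple, at most one of $p_1,p_2,p_3$ has a nonempty wall.* The four new walls have total size six, and two are wide. So two have size three and the others are empty. If (b) fails, we may assume that $p_3$ and $d_3=\min(x_1,x_2,x_3)$ have empty walls. This forces $x_3=0$ on $S_1\cup S_2$.

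Apply Lemma III.2(i) to the pair $Y_1,Y_3$. The wall of $\min(x_3,1-x_1)$ lies in $S_3$, so $\min(x_1,1-x_3)$ is wide. Hence $S_3$ meets $Y_1$. Likewise $S_3$ meets $Y_2$, in a different node because $d_3$ has an empty wall.

The walls of $p_1$ and $p_2$ therefore each contain one node of $S_3$ and two nodes of $S_1\cup S_2$. It follows that $\min(x_1,1-x_2)$ and $\min(x_2,1-x_1)$ both have walls of size two. This contradicts Lemma III.2(i) and proves (b).

It suffices to rule out $r=9$. Call a member *exposed* if its wall contains some $y_j$. By (b), an independent triple contains at most one exposed member. Unexposed members do not conflict with each other, so by (a) their number $a$ is at most three.

Any two members whose walls each contain two of the $y_j$ must conflict. Otherwise neither cut of Lemma III.2 for that pair would be wide. If there are $q$ such members, then $\binom q2\le2q$, so $q\le5$. The conflict graph thus has at most $(9-a)+5=14-a$ edges.

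By Mantel's theorem, a graph on $7$, $8$ or $9$ vertices with no independent triple has at least $9$, $12$ or $16$ edges, respectively. This excludes $a\le1$.

For $a\ge2$, the exposed members together with any one unexposed member contain no independent triple. Also, the exposed non-neighbors of an unexposed member form a clique. Let $\Delta$ be the smallest degree of an unexposed member.

- If $a=2$, then $12+\Delta\le12$. So $\Delta=0$, and the seven exposed members form a clique, which has more than 12 edges.
- If $a=3$, then $9+2\Delta\le11$. For $\Delta=0$ there are at least $\binom62=15$ edges. For $\Delta=1$ there are at least $\binom52+3=13$. Both exceed 11. ∎

**Corollary III.4.** A private family of cores that all meet a given core $X$ has at most $\gamma:=(k+2)\rho$ members.

*Proof.* At most $k\rho$ members meet $S_X$. Let $Y\ne X$ be any other member. Both $Y\cap X$ and $Y\setminus X$ are nonempty proper subsets of $Y$. With wall $S_Y$, each has severed strength greater than $f$, by $(\ast)$. These two strengths sum to at most $f$ plus twice the strength between the two parts. The latter therefore exceeds $f/2$.

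The links between the parts are severed by the cut of $X$, whose total severed strength is at most $f$. By averaging, some link lies inside more than half of these members. By Theorem III.3 they number at most $2\rho-1$. Allowing for $X$ itself gives the bound. ∎

## IV. Monitor Placement under Unpredictable Failures

### A. Refinement of Placement

Removing redundant monitors was proposed in [1], with a guarantee on the number removed. When nodes are processed by cost, Theorem III.3 bounds the cost of those that remain.

```
Algorithm 1: Cost-Ordered Refinement
  input : topology G, costs c, failure budgets f and g
  output: a robust placement M
1 M ← V;
2 foreach node v, in nonincreasing order of c(v), do
3     if M \ {v} is robust then M ← M \ {v};
```

**Theorem IV.1.** For one predicted topology, Algorithm 1 returns a robust placement of cost at most $\rho$ times the optimum. In particular, it is an 8-approximation when only links fail.

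*Proof.* Let $M$ be the output. When $v\in M$ was examined, some core $Y_v$ met the current placement only in $v$. That placement contained $M$ and every unexamined node. Hence $Y_v\cap M=\{v\}$, and every node of $Y_v$ costs at least $c(v)$.

Charge $c(v)$ to a node of $Y_v$ that belongs to a fixed optimal placement. The family $\{Y_v\}$ is private, so no node is charged more than $\rho$ times. ∎

*Complexity:* The algorithm uses $O(n^{k+2})$ minimum-cut computations, regardless of $f$.

### B. Runtime Adaptation

Suppose the topology itself changes by single link insertions and deletions, with no prediction. When link $uv$ changes, add $u$ and $v$ to the placement, and then remove redundant monitors in any order.

**Theorem IV.2.** Starting from an inclusion-minimal robust placement, this rule maintains a robust placement of size at most $\rho$ times the current minimum. Each link change activates at most two monitors and deactivates at most $2\rho$.

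*Proof.* A set avoiding $u$ and $v$ is blind before the change exactly when it is blind afterwards. So adding $u$ and $v$ restores robustness.

Each monitor of a minimal placement is the only monitor in some core, and these cores form a private family. Every one of them meets an optimal placement, which gives the size bound. An old monitor can be removed only if its old core contains $u$ or $v$. By Theorem III.3, there are at most $2\rho$ such monitors. ∎

### C. Joint Placement and Scheduling

**Theorem IV.3.** For fixed $g$ and $T\ge3$, a randomized polynomial-time algorithm returns a feasible schedule with expected cost at most $\ln T+O(\log\log T)$ times the optimum. The hidden constant depends only on $g$. The same holds for the placement problem.

We first show that random rounding hits all cores near a given core at once.

**Lemma IV.4.** Let $\mathcal C$ be a family of cores that all meet one core. Let $\xi:V\to\mathbb R_{\ge0}$ satisfy $\xi(Y)\ge1$ for every $Y\in\mathcal C$. For $\alpha\ge2$, select each node $v$ independently with probability $1-e^{-\alpha\xi(v)}$. Then some member of $\mathcal C$ is missed with probability $O(\alpha^{2\gamma}e^{-\alpha})$, where the constant depends only on $\gamma$.

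*Proof.* Decreasing $\xi$ only increases this probability, so assume $\xi$ is coordinatewise minimal. Every node in its support then lies in a member $Y$ with $\xi(Y)=1$. A minimal collection of such members covering the support is private. Corollary III.4 gives $\xi(V)\le\gamma$.

The corollary also bounds the VC dimension of $\mathcal C$ by $\gamma$, since a shattered set yields a private family of the same size. By the Sauer–Shelah lemma, $\mathcal C$ has at most $(N+1)^\gamma$ traces on $N$ points.

View the selected set as the support of a Poisson process $\Pi$ with intensity $\alpha\xi$. Let $\Pi'$ be an independent process with intensity $\alpha^2\xi$. If $\Pi$ misses a member, then by Chebyshev's inequality $\Pi'$ has at least $\alpha^2-2\alpha$ points in that member with probability at least $3/4$.

Condition on the $N$ points of the combined process. Each belongs to $\Pi'$ independently with probability $\alpha/(\alpha+1)$. A fixed trace with at least $\alpha^2-2\alpha$ points thus avoids $\Pi$ with probability at most
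$$\exp\Big(-\frac{\alpha^2-2\alpha}{\alpha+1}\Big)\le e^{3-\alpha}.$$
The probability of missing a member is therefore at most $\frac43e^{3-\alpha}\,\mathbb E(N+1)^\gamma$. Since $N$ is Poisson with mean at most $2\gamma\alpha^2$, the lemma follows. ∎

*Proof of Theorem IV.3.* Using Lemma III.1, solve the linear program
$$\min\ \sum_{t,v}\Big(c(v)\max\{0,\xi_t(v)-\xi_{t-1}(v)\}+h(v)\xi_t(v)\Big)$$
subject to $\xi_0=0$, $\xi_t\ge0$, and $\xi_t(Y)\ge1$ for every core $Y$ of $\mathcal G_t$. Its value $\Lambda$ is at most the optimum. Put $b=c+h$. For every $t$,
$$\sum_v b(v)\xi_t(v)\le\Lambda. \tag{2}$$

*Rounding.* Draw independent exponential variables $\theta_v$ of rate $\alpha$, and let $R_t=\{v:\theta_v<\xi_t(v)\}$. Their density is at most $\alpha$, so the schedule $(R_t)$ has expected cost at most $\alpha\Lambda$.

*Repair.* Fix $t$, and let $\mu(Y)=\min_{v\in Y}b(v)$. Scan the cores of $\mathcal G_t$ in nonincreasing order of $\mu$, choosing each one that is disjoint from those already chosen. Call the chosen cores $X_1,X_2,\dots$. By disjointness and (2), $\sum_i\mu(X_i)\le\Lambda$.

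Assign every core to the first $X_i$ that it meets, and call the resulting families $\mathcal C_i$. Each $Y\in\mathcal C_i$ has $\mu(Y)\le\mu(X_i)$.

If $R_t$ misses a member of $\mathcal C_i$, take a cheapest node of each member and prune these nodes to a minimal hitting set of $\mathcal C_i$. Add this set to $R_t$. By Corollary III.4 it has at most $\gamma$ nodes, so the schedule's cost rises by at most $\gamma\mu(X_i)$.

The repaired schedule is always feasible. By Lemma IV.4, its expected cost is at most
$$\big(\alpha+O(T\alpha^{2\gamma}e^{-\alpha})\big)\Lambda .$$
Taking $\alpha=\ln T+2\gamma\ln(2+\ln T)$ makes the second term in parentheses $O(1)$. ∎

## V. Measurement Paths under Unpredictable Failures

This section uses the basic model: unit strengths, integer $f$, and $g=0$. A set of probes is *robust* if, after any failure of at most $f$ links, the surviving probes determine the metrics of all surviving links of $\mathcal G$.

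**Theorem V.1.** For every robust placement, a robust set of at most
$$(f+1)^2m+4(f+1)^4(f+3)n$$
probes can be computed in polynomial time. For every $f$, there are arbitrarily large networks with $m=\Theta(n^2)$ whose minimum robust placement requires at least $(f+2)(f+3)(m-f)/6$ probes.

*Remark:* The failures need not be reported. A link of $\mathcal G$ has survived exactly when it lies on a delivered probe.

### A. Fault-Tolerant Linkages

Fix some *sources*, each with an integer supply, and a disjoint set of *targets*. A *$q$-linkage* consists of $q$ paths from sources to distinct targets. The paths respect the supplies, share no nodes except their starting nodes, and have no source or target as an interior node.

The next lemma adapts the branching argument of [13, Lemma 1] to node-disjoint paths with undirected links.

**Lemma V.2.** Suppose a $(q+1)$-linkage exists after deleting any set of at most $f$ links. Given a $q$-linkage $\mathcal L$, one can compute $f+1$ linkages of size $q+1$ such that each reaches all targets reached by $\mathcal L$, and every link outside $\mathcal L$ is used by at most one of them.

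*Proof.* Use the standard flow network. Each node $x$ that is neither a source nor a target becomes a unit arc $x^-x^+$, and a link $xy$ becomes arcs $x^+y^-$ and $y^+x^-$. Omit link arcs entering sources or leaving targets. Add a supersource with the given supplies, and a sink with a unit arc from each target.

In the residual network of $\mathcal L$, give capacity one to the arcs of links outside $\mathcal L$, and infinite capacity to all other arcs. Add an infinite arc $x^+x^-$ for every split node. If $\mathcal L$ uses $x$, this arc is already residual. Otherwise $x^+$ can be entered only from $x^-$, so no simple path from the supersource uses the new arc.

A cut of capacity at most $f$ would give at most $f$ links whose deletion preserves $\mathcal L$ and leaves no augmenting path. This contradicts the assumption, so there is an integral flow of value $f+1$.

Whenever this flow uses both arcs of a link $xy$ outside $\mathcal L$, move those two units to $x^+x^-$ and $y^+y^-$. Decompose the result into $f+1$ simple paths, discarding cycles, and augment $\mathcal L$ along each separately. Augmentation never frees a target. ∎

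Suppose a $q$-linkage survives every failure scenario. Starting from the empty linkage and iterating the lemma gives $(f+1)^q$ linkages of size $q$, at least one of which survives any given scenario.

### B. Path Construction

*Proof of the upper bound in Theorem V.1.* By the sparse certificate theorem [15], we can compute a spanning subgraph $H$ with at most $(f+3)n$ links, in which the ends of every omitted link are joined by $f+3$ internally disjoint paths. A cut with at most two wall nodes that severs at most $f$ links of $H$ cannot sever an omitted link. Thus the placement $M$ is robust for $H$.

All linkages below lie in $H$, and we fix a failure set $F$ of at most $f$ links.

*A link $uv$ of $H$ with neither end a monitor.* Give $u$ supply two and $v$ supply one, with targets $M$. A 3-linkage exists in $H-F$. Otherwise, by the max-flow min-cut theorem, one of the following would hold, each contradicting Theorem II.1:

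- At most two other nodes separate both $u$ and $v$ from $M$.
- The node $v$ and at most one other node separate $u$ from $M$.
- The node $u$ separates $v$ from $M$.

Construct the $(f+1)^3$ linkages given by Lemma V.2. Consider one of them, with paths $P_1,P_2$ from $u$ and $P_3$ from $v$.

In $H-u$, give $v$ supply two, and take as targets $M$ together with the nodes of $P_1$ and $P_2$ other than $u$. A 2-linkage survives any $f$ failures, since $u$ and one further node cannot separate $v$ from $M$. Apply Lemma V.2 to $\{P_3\}$.

Each resulting linkage has a path $Q_1$ to the end of $P_3$, which avoids $P_1$ and $P_2$. If its other path ends on one of these two paths, say $P_1$, extend it along $P_1$ to a monitor. In either case we obtain a path $Q_2$ from $v$ to a monitor that avoids $P_2$ and meets $Q_1$ only in $v$.

The four bracketed expressions below are therefore probes, and their metrics satisfy
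$$(P_1+uv+Q_1)+(P_2+uv+Q_2)-(P_1+P_2)-(Q_1+Q_2)=2\,uv .$$
This is the four-path identity used in [3]. We include all four probes for each of the $(f+1)^4$ choices. If $uv\notin F$, all four survive for some choice.

*A link $uv$ of $H$ with a monitor end.* If both ends are monitors, the link is itself a probe. If only $u$ is, construct $(f+1)^2$ two-path linkages $\{Q_1,Q_2\}$ from $v$ to $M\setminus\{u\}$ in $H-u$. The probes $Q_1+Q_2$, $uv+Q_1$ and $uv+Q_2$ determine $uv$, and they survive for some choice when $uv\notin F$.

*An omitted link $uv$.* If neither end is a monitor, construct $(f+1)^2$ linkages with one path from each end to $M$, and join the two paths by $uv$. If only $u$ is a monitor, use $f+1$ paths from $v$ to $M\setminus\{u\}$ in $H-u$. If both are, use the link itself. The required linkages exist by Theorem II.1. If $uv\notin F$, one of these probes survives, and its other links belong to $H$ and are already determined.

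Summing over the links gives the bound. ∎

### C. Lower Bound

*Proof of the lower bound in Theorem V.1.* Take a clique with at least $f+4$ nodes, and attach $f+3$ pendant nodes to distinct clique nodes. The pendant nodes must be monitors.

They also suffice. A cut with at most two wall nodes and a nonempty, monitor-free inside either splits the remaining clique or severs at least $f+1$ pendant links. In both cases it severs more than $f$ links.

For any three monitors, fail the other $f$ pendant links. At least $m-f$ probes must then have both ends among these three. Each probe is counted by $f+1$ triples, so the number of probes is at least
$$\frac{m-f}{f+1}\binom{f+3}{3}=\frac{(f+2)(f+3)(m-f)}6 .\qquad∎$$

## VI. Hardness of Monitor Placement

### A. Many Predicted Topologies

NP-hardness was shown in [1] by a reduction from hitting set. A reduction of the same kind matches the leading term of Theorem IV.3.

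**Theorem VI.1.** Fix integers $f,g\ge0$ and $\varepsilon>0$. Approximating the placement problem within $(1-\varepsilon)\ln T$ is NP-hard, even with unit costs and strengths.

*Proof.* For every $\varepsilon>0$, set cover with $T$ elements is NP-hard to approximate within $(1-\varepsilon)\ln T$ [16]. By adding singleton sets, assume that every element lies in at least $k+f+2$ sets.

Create one node per set and $k+f+1$ *anchors*. In $\mathcal G_t$, the sets containing element $t$ form a clique $K_t$, completely joined to $k$ anchors. Every other set node is joined to all anchors.

Each $K_t$ is blind, so a robust placement contains a set cover. Conversely, take a set cover together with all anchors, and suppose it misses a blind set of $\mathcal G_t$.

This blind set contains no node outside $K_t$, because such a node has $k+f+1$ monitor neighbors. It must contain all of $K_t$ outside the wall, because splitting the clique severs more than $f$ links. The wall therefore contains a monitor of $K_t$, and omits one of the $k$ adjacent anchors. More than $f$ links to that anchor are severed, a contradiction.

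The two optima thus differ by at most a constant. This does not affect the threshold, since covers of bounded size can be found by enumeration. ∎

### B. One Predicted Topology

Without failures, minimum-cost placement for one topology is the tractable source location problem of [7]. With failures, some constant loss is unavoidable.

**Theorem VI.2.** For $T=1$, $g=0$, $f=54$ and unit strengths, the placement problem with nonuniform costs is APX-hard.

*Proof.* Vertex cover is APX-hard in cubic graphs [17]. Subdivide every edge of a cubic graph twice. The resulting graph $\Gamma$ has a proper edge coloring with colors $1,2,3$: color the three edges at each original vertex differently, and then color the middle edges.

*Construction.* Each vertex of $\Gamma$ gets a gadget with eight cliques $A_1,A_2,A_3,B_1,B_2,B_3,C_1,C_2$ of 80 nodes each. The gadget also has seven *hubs*, each joined to all nodes of the indicated cliques.

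| hub | $t_1$ | $t_2$ | $t_3$ | $v$ | $d$ | $s$ | $u$ |
|---|---|---|---|---|---|---|---|
| cliques | $B_1,B_2$ | $B_1,B_2,B_3$ | $B_2,B_3$ | $B_1$ | $B_1,C_1$ | $B_3,A_2$ | $C_2,A_3$ |

A *bundle* of weight $w$ consists of $3w$ links. Each clique node is an end of at most one bundle link. The bundles inside a gadget are:

| ends | $vA_1$ | $C_1A_1$ | $C_1B_1$ | $C_1C_2$ | $B_2C_2$ | $B_3A_2$ | $C_2A_3$ |
|---|---|---|---|---|---|---|---|
| weight | 6 | 7 | 6 | 6 | 5 | 1 | 9 |

For an edge of color $i$, join the two cliques $A_i$ and $A_i'$ of its end gadgets, called *partners*. The joining bundle has weight $12$, $18$ or $10$ for $i=1,2,3$, respectively. Primes denote objects of the partner's gadget. If color $i$ is absent at a vertex, the partner of $A_i$ is a new clique of 80 nodes of cost zero.

Choose nodes $b\in B_3$ and $a_i\in A_i$. The *candidates* $b,v,a_1,a_2,a_3$ have cost one, with two exceptions: $a_i$ is free if color $i$ is absent, and $v$ is free if color 1 is absent. All other gadget nodes have prohibitive cost.

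Let $\Gamma'$ be the graph on the candidates with edges $bv,va_1,ba_2,ba_3$ in each gadget, and $a_ia_i'$ between partner gadgets. Its cost-one part is the original cubic graph with each edge subdivided a bounded, even number of times. Two subdivisions raise the vertex cover number by exactly one, and a cubic graph has a cover number linear in its size. Hence minimum-cost vertex cover on $\Gamma'$ is APX-hard.

It remains to show that a set $M$ of candidates and free nodes, containing all free nodes, is robust exactly when it covers $\Gamma'$.

*Necessity.* In each row below, take the listed cliques and their hubs, omitting the wall. This set is blind and contains exactly the listed candidates.

| candidates | cliques | wall | severed weight |
|---|---|---|---|
| $b,v$ | $B_1,B_2,B_3$ | $d,s$ | $6+6+5+1$ |
| $b,a_3$ | $B_1,B_2,B_3,C_1,C_2,A_3$ | $v,s$ | $7+1+10$ |
| $v,a_1$ | $B_1,C_1,A_1$ | $t_1,t_2$ | $6+12$ |
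| $b,a_2$ | $B_3,A_2$ | $t_2,t_3$ | $18$ |
| $a_1,a_1'$ | $A_1,A_1'$ | $v,v'$ | $7+7$ |
| $a_2,a_2'$ | $A_2,A_2'$ | $s,s'$ | $1+1$ |
| $a_3,a_3'$ | $A_3,A_3'$ | $u,u'$ | $9+9$ |

*Sufficiency.* Suppose $M$ covers $\Gamma'$ but misses a blind set $X$ with wall $S$. Since the cliques are large, each clique minus $S$ lies wholly in $X$ or wholly outside it. Call the clique *in* or *out* accordingly. A hub not in $S$ is on the same side as all its cliques, so some clique is in. Every monitor of an in-clique belongs to $S$, and so the zero-cost cliques are out.

Clique nodes in $S$ remove at most two bundle links. It therefore suffices to find severed bundles of total weight at least 19, since $3\cdot19-2>54$.

*Case 1: in some gadget, $B_1,B_2,B_3$ are not all on one side.* Then $S$ is $\{t_1,t_2\}$ or $\{t_2,t_3\}$, and $B_1,B_3$ are on opposite sides.

If $B_3$ is in, so is $A_2$, and the edge $ba_2$ is uncovered. Otherwise $v\in X$ and $C_1$ is in. Then $a_1\in M$, so $A_1$ is out, giving weight $6+7$. The cliques $C_2,A_3$ are either both out, adding 6, or both in with the partner of $A_3$ out, adding 10.

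*Case 2: Case 1 does not occur, and some gadget has $B_1,B_2,B_3$ in.*

Suppose first that $b\notin S$. Then $v,a_2,a_3\in M$, which forces $S=\{v,s\}$ or $S=\{v,a_2\}$. So $C_1$ is in and $C_2,A_3$ are out, giving $6+5$. Either $A_1$ is out, or it is in and its partner is out. This adds at least 7.

If $S=\{v,s\}$, then $A_2$ is out, adding 1. If $S=\{v,a_2\}$, then $A_2$ is in. Its partner is out, as otherwise both $b'$ and $v'$ would lie in $X$. This adds 18.

Now suppose that $b\in S$. At least two of the following three groups avoid $S$, and each such group contributes as stated.

- $\{v,d,a_1\}$: here $v\in X$, $C_1$ is in and $A_1$ is out, giving 13.
- $\{s,a_2,a_2'\}$: here $A_2$ is in and its partner is out, giving 18.
- $\{u,a_3,a_3'\}$: either $A_3$ is in and its partner is out, giving 10, or $C_2$ is out, giving 5. In the latter case there is a further 6 if $C_1$ is in.

Any two groups give at least 23.

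*Case 3: all cliques $B_i$ of all gadgets are out.*

Suppose first that no two partners are both in. If some $A_2$ is in, it gives $18+1$. Otherwise take a maximal run of in-cliques along the sequence $A_1,C_1,C_2,A_3$ of one gadget. Ignoring the bundle at $v$, the runs of length one give $19,19,20,19$, and those of length two give $24,27,21$. The longer runs give $32,28,33$.

Finally, suppose partners $A_i,A_i'$ are both in. One of $a_i,a_i'$ is a monitor and lies in $S$. So $S$ contains at most one hub, and one of the two gadgets has no hub in $S$. The case $i=2$ is impossible, since it needs $s,s'\in S$. For $i=1$, the gadget without a hub in $S$ gives $6+7$ and the other gives at least 6. For $i=3$, it gives $6+5$ and the other gives at least 9.

Every case has weight at least 19, so $M$ is robust. ∎

## VII. Conclusion

Although link failures generate exponentially many topologies, the constraints that make individual monitors necessary have bounded overlap. This yields a constant approximation ratio for one predicted topology, an asymptotically optimal ratio for many, and a bounded number of monitor changes per link change. Under link failures alone, the measurement paths for a topology can also be fixed in advance.

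Three questions remain open here. Theorem VI.2 uses nonuniform costs, so it does not settle the exact complexity for one topology with unit costs. The constants in Theorem III.3 are not shown to be tight. Finally, the upper and lower bounds on the number of probes match in their dependence on $f$ only for dense networks.
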